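# Trajectory optimization with nonsmooth obstacles: Approximate strong local optima with polynomial effort

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Non convex optimization; Nonsmooth optimization; Motion planning

## Abstract

The slack convex feasible set algorithm (SCFS) of Liu and Tomizuka plans trajectories under nonlinear dynamics by solving convex subproblems. Its convergence theorem asserts a Karush–Kuhn–Tucker (KKT) point and gives no rate. When obstacles have corners, a KKT point may still admit steep feasible descent, and the established remedy examines exponentially many combinations of faces. This paper adds a clearance reward and a polling step to SCFS. The feasible set is assumed compact, the constraints semi-convex, and the active constraints linearly independent for every choice of one subgradient each, with known constants. From any nearly feasible start, the new algorithm converges through feasible trajectories to one from which no nearby feasible trajectory lowers the cost by more than ε times the distance. It takes O(ε⁻²) iterations, followed by a linearly convergent phase. All constants are polynomial in the dimension, the number of constraints and the regularity bounds, and none depends on the number of faces. Under the Mangasarian–Fromovitz condition alone, every first order method needs exponentially many evaluations in the worst case.

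## 1. Introduction

Optimization-based motion planning has to cope with nonlinear dynamics and with obstacles. The convex feasible set algorithm (CFS) [2] handles obstacles by minimizing the cost over a sequence of convex subsets of the free space. Liu and Tomizuka [1] extended it to nonlinear dynamics with slack variables. Their main theorem states that the resulting algorithm, SCFS, converges to a KKT point from any nearly feasible initial value.

Both papers allow nonsmooth obstacles such as polygons. At a corner, the KKT condition only requires multipliers for *some* choice of subgradients. Such a point is called a weak local optimum in [2]. A strong local optimum, also known as a B-stationary point, has no feasible descent direction. This requires multipliers for *every* choice. A trajectory that touches $n$ polygon corners already has $2^n$ combinations of faces.

The quantitative theory of inner convex approximations does not address this difference. The moving balls method [3] and its relatives converge under the Kurdyka–Łojasiewicz property [4,5] and find ε-KKT points in $O(\varepsilon^{-2})$ iterations [6]. The constraints in these works are smooth, or nonsmooth in the opposite sense, and do not describe protruding corners.

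The closest work is by Pang, Razaviyayn and Alvarado [7]. They obtain B-stationary cluster points under difference-of-convex constraints. Each iteration solves a convex problem for every combination of nearly active pieces, or for a random combination. Recent methods [8–10] treat the corresponding question for nonsmooth objectives. Simple optimality tests are known when *all active pieces together* satisfy a linear independence condition [11,12]. To our knowledge, no polynomial bound was known for reaching approximate strong optima when only the *constraints* are independent.

In this paper such a bound is proved for the polled slack convex feasible set algorithm (PSCFS). Its iteration count has the same order in ε as the KKT bound of [6]. It needs one arbitrary subgradient per constraint at each evaluation, and no list of faces. The key fact is that, once clearance is slightly rewarded, $O(d)$ trial trajectories in dimension $d$ certify all choices of subgradients at once. An exponential lower bound shows that independence cannot be weakened to the Mangasarian–Fromovitz condition.

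Several ingredients come from elsewhere. Polling along the constraints is an idea from pattern search [13]. Our corrector uses the perceptron argument [14] and resembles the inner loop of [15]. The certificate is related to the theory of hidden Minkowski matrices [16]. The lower bound hides a direction in high dimension, as in [17].

Section 2 formulates the problem. Section 3 reviews SCFS and its limitations. Section 4 presents PSCFS and the main theorem. Section 5 gives two examples, including the lower bound, and Section 6 concludes.

## 2. Problem formulation

### 2.1. The notations

Linear equality constraints, such as boundary conditions, are eliminated by taking orthonormal coordinates on their solution set. The state trajectory is then a vector $x\in\mathbb R^d$, and $u$ is the input trajectory. The Euclidean norm is $\|\cdot\|$, and $B(x,\delta)$ is a closed ball. Absolute values and inequalities of vectors are entrywise. The Clarke subdifferential is $\partial$.

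### 2.2. The benchmark problem and the assumptions

**Problem 1** (*The Benchmark Problem* [1])**.**
$$\min_{x,u}\ J(x,u)\quad\text{s.t.}\quad x\in\Gamma,\quad |u|\le\bar u,\quad F(x)+H(x)u=0 .$$

**Assumption 2** (*Cost Function*)**.** $J=J_1(x)+J_2(u)$ is smooth and convex. Changing the sign of any entry of $u$ leaves $J_2$ unchanged.

Consequently $J_2(u)\le J_2(y)$ whenever $|u|\le y$, because $u$ is then a convex combination of sign changes of $y$.

**Assumption 3** (*State Constraint*)**.** The set $\Gamma=\{x:\phi_i(x)\ge0,\ i=1,\dots,N\}$ is compact. Each $\phi_i$ is semi-convex, that is, convex after a multiple of $\|x\|^2$ is added.

Piecewise smoothness is not required.

**Assumption 4** (*Dynamic Constraint*)**.** $F$ and $H$ are smooth, with bounded first and second derivatives. $H$ is diagonal with positive entries $H_j$.

The dynamics determine the input $u(x)=-H(x)^{-1}F(x)$. Put $f(x)=J(x,u(x))$, and let $c_1,\dots,c_m$ list the functions $\phi_i$ and $\bar u_j\pm u_j(x)$. Problem 1 is then
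$$\min_{x\in\mathcal X}f(x),\qquad \mathcal X=\{x:c_i(x)\ge0,\ i=1,\dots,m\}. \tag{1}$$
An *evaluation* at a point returns the values and first derivatives of the data, with one arbitrary subgradient for each $c_i$.

Let $\mathcal N$ be the set of points within distance 1 of the convex hull of $\mathcal X$. Fix $L\ge1$ that bounds the following quantities for $x\in\mathcal N$ and $|y|\le\bar u$:

- the values and the first two derivatives of $J$, $f$, $u$ and $H_j(x)y_j\pm F_j(x)$;
- the values, subgradients and semi-convexity constants of the $c_i$;
- the numbers $1/H_j(x)$.

In particular, for $x,x'\in\mathcal N$ and $a\in\partial c_i(x)$,
$$c_i(x')\ge c_i(x)+a\cdot(x'-x)-\tfrac L2\|x'-x\|^2. \tag{2}$$

**Assumption 5** (*Linear Independence*)**.** At every $x\in\mathcal X$, any choice of one subgradient from each active constraint gives linearly independent vectors.

We use this assumption in quantitative form. For $\sigma\in(0,1]$, let $I_0(x)=\{i:c_i(x)\le\sigma\}$. Let $D_i(x)$ be the convex hull of all subgradients of $c_i$ at points of $B(x,\sigma)$. Fix $\sigma$ so that
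$$\Big\|\sum_{i\in I_0(x)}\lambda_ia_i\Big\|\ge\sigma\|\lambda\|_1\qquad\text{for all }x\in\mathcal X,\ a_i\in D_i(x),\ \lambda\in\mathbb R^{I_0(x)}. \tag{3}$$
Such a $\sigma$ exists. Otherwise, take violations with $\sigma\to0$ and $\|\lambda\|_1=1$, and pass to a convergent subsequence. Since $\partial c_i$ is upper semicontinuous with compact convex values, the limit contradicts Assumption 5.

By (3), for $I\subset I_0(x)$ the equations $a_i\cdot w=s_i$, $i\in I$, have a solution $w$ in the span of these $a_i$, and
$$\|w\|\le\|s\|_\infty/\sigma. \tag{4}$$
Indeed, writing $w=\sum\lambda_ia_i$ gives $\|w\|^2=\lambda\cdot s\le\|w\|\|s\|_\infty/\sigma$.

Linear independence is described in [1] as typical for motion planning, but it is not assumed there. Some qualification is needed even for the KKT conclusion. For example, the cost $(x_1+1)^2+x_2^2$ has no KKT point under the constraints $0\le x_2\le x_1|x_1|$, $x_1\le1$.

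Throughout, $P=d+m+L+1/\sigma$. The letters $C,C_0,C_1,\dots$ denote positive numbers bounded by universal polynomials in $P$. They do not depend on the parameters $\varepsilon$ and $K$ introduced below. The value of $C$ may change from line to line.

## 3. The slack convex feasible set algorithm

### 3.1. The SCFS algorithm

SCFS replaces the input by a slack variable $y$ and works with $z=(x,y)$ in the set
$$\Gamma^e=\{z:x\in\Gamma,\ y\le\bar u,\ H(x)y\pm F(x)\ge0\}=\{z:x\in\Gamma,\ |u(x)|\le y\le\bar u\}.$$
Given a reference point $z^r$, it builds a closed convex set $\mathcal F(z^r)\subset\Gamma^e$. The minimizer of $J$ over this set is the next reference point. The point $z^r$ is *nearly feasible* if $\mathcal F(z^r)\ne\emptyset$.

Only one further property of the construction is needed. For $z^r\in\Gamma^e$, the set $\mathcal F(z^r)$ contains every $z$ with $y\le\bar u$ that satisfies
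$$g(z^r)+\nabla g(z^r)\cdot(z-z^r)-\tfrac L2\|z-z^r\|^2\ge0 \tag{5}$$
for each of the functions $g=\phi_i$ and $g=H_jy_j\pm F_j$. Here $\nabla g$ is the chosen subgradient, and for $g=\phi_i$ the quadratic term involves only $x$. The sets of [1] have this property once $L$ also bounds the curvature matrices used there, which we assume.

### 3.2. Theoretical results

Theorem 13 of [1] states that SCFS converges to a KKT point of Problem 1. In terms of (1), this is a feasible $x$ with
$$\nabla f(x)=\sum_i\lambda_ia_i,\qquad\lambda_i\ge0,\qquad\lambda_ic_i(x)=0 \tag{6}$$
for some $a_i\in\partial c_i(x)$. That theorem is not used below. We aim at the following property.

**Definition 6.** A point $x^*\in\mathcal X$ is an *ε-strong local optimum* with radius $\delta>0$ if
$$f(x)\ge f(x^*)-\varepsilon\|x-x^*\|\qquad\text{for all }x\in\mathcal X\cap B(x^*,\delta).$$

Such a point satisfies $\nabla f(x^*)\cdot v\ge-\varepsilon\|v\|$ for every direction $v$ tangent to $\mathcal X$. For $\varepsilon=0$ it is a local minimizer, called an absolute local optimum in [1].

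### 3.3. Limitations

Condition (6) does not imply Definition 6 for small ε, even under Assumption 5. Section 5.1 gives an example.

In [1,2], subgradients are to be chosen so that the steepest feasible descent direction is retained. Finding that direction means minimizing over a union of possibly exponentially many cones, and no efficient procedure is given. Even with this rule, Theorem 4.1 of [2] asserts strong optimality only when the limit is reached in finitely many steps.

## 4. The polled slack convex feasible set algorithm

### 4.1. The rewarded problem

For $\tau\in(0,1]$, clearance from the constraints is rewarded through the merit function
$$M(x)=f(x)-\tau\sum_{i=1}^mc_i(x).$$
The reward will keep the multipliers of the active constraints away from zero.

Given $x\in\mathcal X$ and $a_i\in\partial c_i(x)$, put $b=\nabla f(x)-\tau\sum_ia_i$. By (2),
$$M(x+v)\le M(x)+b\cdot v+C\|v\|^2\qquad(\|v\|\le1). \tag{7}$$
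Let $z^r=(x,|u(x)|)$. The *SCFS step* $S(x)$ is the state part of a solution of the convex problem
$$\min_{(x',y')\in\mathcal F(z^r)}\ J(x',y')-\tau\sum_i\Big[c_i(x)+a_i\cdot(x'-x)-\tfrac L2\|x'-x\|^2\Big]. \tag{8}$$
The set $\mathcal F(z^r)$ is compact and contains $z^r$, so $S(x)$ exists and lies in $\mathcal X$. By (2) and Assumption 2, $M(S(x))$ is at most the optimal value of (8).

**Lemma 7** (*Descent*)**.** *There are $C_0$ and $C$ with the following property. If $\|v\|^2\le\eta\le1/C_0$ and $c_i(x)+a_i\cdot v\ge-\eta$ for all $i$, then*
$$M(S(x))\le M(x)+b\cdot v+C\eta .$$

**Proof.** By (4), choose $w$ with $\|w\|\le1/\sigma$ and $a_i\cdot w=1$ for $i\in I_0(x)$. Set $C_1=25L^4$, $C_2=C_1+2L+1$, and
$$v'=v+C_2\eta w,\qquad x'=x+v',\qquad y'=|u(x')|+C_1\eta\mathbf 1,\qquad z'=(x',y').$$
For $C_0$ large, $\|v'\|\le2\sqrt\eta$ and $\|z'-z^r\|\le5L\sqrt\eta$. Moreover,
$$c_i(x)+a_i\cdot v'-\tfrac L2\|v'\|^2\ge C_1\eta\qquad\text{for all }i.$$
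For $i\in I_0(x)$ this follows from the choice of $C_2$. For the other indices the left side is at least $\sigma-4L\sqrt\eta$, which suffices for $C_0$ large.

Hence (5) holds at $z'$ for each $\phi_i$. Applying (2) to the input bounds gives $y'\le\bar u$. For $g=H_jy_j\pm F_j$ we have $g(z')\ge C_1\eta/L$. The left side of (5) is therefore at least $C_1\eta/L-L\|z'-z^r\|^2\ge0$.

Thus $z'\in\mathcal F(z^r)$. Since $J(x',y')\le f(x')+C\eta$, the objective of (8) at $z'$ is at most $M(x)+b\cdot v+C\eta$. □

### 4.2. The corrector

Polling requires points at which given constraints take prescribed values. The following procedure solves these nonsmooth equations.

**Algorithm 1** (*Corrector*)**.** The inputs are a point $p$, an index set $I$, targets $s_i$ for $i\in I$, and a tolerance $\zeta>0$. While $\rho:=\max_{i\in I}|c_i(p)-s_i|>\zeta$, do the following.

1. Set $\alpha=\rho/(4L)$, $I'=\{i\in I:|c_i(p)-s_i|\ge\rho/2\}$ and $\omega_i=\operatorname{sign}(s_i-c_i(p))$. Set $w=\omega_ia$ for some $i\in I'$ and $a\in\partial c_i(p)$.
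2. Put $p'=p+\alpha w/\|w\|$. If $\omega_i(c_i(p')-c_i(p))\ge\sigma\alpha/4$ for all $i\in I'$, replace $p$ by $p'$ and end this round.
3. Otherwise pick a violating $i$. Take $a\in\partial c_i(p)$ if $\omega_i=1$, and $a\in\partial c_i(p')$ if $\omega_i=-1$. Add $\omega_ia$ to $w$ and return to step 2.

If $I$ is empty, $p$ is returned unchanged.

**Lemma 8** (*Correction*)**.** *Let $x\in\mathcal X$, $I\subset I_0(x)$ and $\|p-x\|\le\sigma/2$. Suppose the initial residual is $\rho_0\le\sigma^2/8$. Then Algorithm 1 stops within distance $4\rho_0/\sigma$ of its starting point, after at most $C\log(2+\rho_0/\zeta)$ evaluations.*

**Proof.** An accepted step changes each $c_i$ by at most $L\alpha=\rho/4$. Constraints in $I'$ therefore approach their targets by at least $\sigma\alpha/4$ without passing them. The other residuals stay below $3\rho/4$. So the new residual is at most
$$\rho-\sigma\alpha/4=\big(1-\sigma/(16L)\big)\rho .$$
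Summing the steps shows that all accepted and trial points lie within $4\rho_0/\sigma$ of the start. They therefore lie in $B(x,\sigma)$.

It remains to bound the length of a round. In step 3, inequality (2), based at $p$ or at $p'$ according to the sign, gives
$$\omega_ia\cdot w/\|w\|\le\sigma/4+L\alpha/2\le\sigma/2 .$$
Let $w_k$ be the value of $w$ when it is a sum of $k$ terms. Terms from the same constraint carry the same sign, so (3) gives $\|w_k\|\ge\sigma k$. In particular $w_k\ne0$. On the other hand,
$$\|w_{k+1}\|\le\|w_k\|+\frac\sigma2+\frac{L^2}{2\|w_k\|}\le\|w_k\|+\frac\sigma2+\frac{L^2}{2\sigma k}.$$
Thus $\sigma k\le L+\sigma k/2+L^2\sqrt k/\sigma$, which forces $k\le16(L/\sigma)^4$. □

### 4.3. The PSCFS algorithm

Given $\varepsilon\in(0,1]$ and a large number $K$, set
$$\tau=\frac\varepsilon K,\qquad r=\frac\varepsilon{K^4},\qquad t=\frac\varepsilon{K^5},\qquad\gamma=\frac{\varepsilon^2}{K^7},\qquad\beta=\frac{\varepsilon^2}{K^8}.$$
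The proofs use the relations
$$r=Kt,\qquad\beta=r^2=K^2t^2,\qquad\gamma=K\beta=\tau t/K. \tag{9}$$

**Algorithm 2** (*PSCFS*)**.** In steps 3 and 4 the corrector has tolerance $\beta/2$.

1. *Start.* Minimize $J$ over $\mathcal F(z^{(0)})$. Let $x=x^{(1)}$ be the state part of the solution.
2. *Descent.* If $M(S(x))\le M(x)-\beta$, replace $x$ by $S(x)$ and repeat this step.
3. *Contact.* Let $I=\{i:c_i(x)\le r\}$. Run the corrector from $x$ on $I_0(x)$, with target $\beta$ for $i\in I$ and target $c_i(x)$ otherwise. Call the result $p$.
4. *Poll.* Take $\bar a_i\in\partial c_i(p)$ for all $i$. Let $\mathcal T$ be the orthogonal complement of $\{\bar a_i:i\in I\}$. Let $\mathcal E$ consist of an orthonormal basis of $\mathcal T$ and its negatives. Form these candidates:
   - $S(p)$, computed with the $\bar a_i$;
   - for $i\in I$, the output $p_i$ of the corrector on $I$ from $p$, with target $c_i(p)+t$ for $i$ and targets $c_j(p)$ for $j\ne i$;
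   - for $n\in\mathcal E$, the point $p+tn$;
   - for $n\in\mathcal E$, the output $p_n$ of the corrector on $I$ from $p+tn$, with targets $c_j(p)$.

   If some candidate has merit at most $M(p)-\gamma$, make it the new $x$ and go to step 2.
5. *Landing.* Put $p^0=p$. For $j=1,2,\dots$, obtain $p^j$ by running the corrector on $I$ from $p^{j-1}$, with all targets $2^{-j}\beta$ and tolerance $2^{-j-1}\beta$.

An *iteration* is one execution of step 2, together with steps 3 and 4 if they follow. The *iterates* are the successive points $x$ and then the points $p^j$. Each is paired with its input $u(\cdot)$.

### 4.4. Theoretical results

**Theorem 9** (*Convergence of PSCFS*)**.** *There is a universal polynomial $K_0$ such that the following holds under Assumptions 2–5. Let $K\ge K_0(P)$ and $\varepsilon\in(0,1]$, and let $z^{(0)}$ be nearly feasible. Then, whichever subgradients the evaluations return:*

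*(a) Every iterate of Algorithm 2 is feasible for Problem 1.*

*(b) Landing begins after at most $1+3LK^8\varepsilon^{-2}$ iterations. Each iteration solves at most two problems (8) and uses at most $C\log(K/\varepsilon)$ evaluations.*

*(c) The iterates converge to a point $x^*$. Each landing point costs at most $C$ evaluations, and $\|p^j-x^*\|\le2^{-j}$.*

*(d) The limit is an ε-strong local optimum with radius $\varepsilon^2/(2K^7)$, and $f(x^*)\le f(x^{(1)})+\varepsilon$.*

*(e) For every choice of $a_i\in\partial c_i(x^*)$ there is $\lambda\ge0$ with $\|\lambda\|_1\le C$, $\lambda_ic_i(x^*)=0$ for all $i$, and $\|\nabla f(x^*)-\sum_i\lambda_ia_i\|\le\varepsilon$.*

With $K=K_0(P)$, the numbers of subproblems and evaluations before landing are polynomial in $P$ and $1/\varepsilon$. By (e) and the closedness of $\partial c_i$, every cluster point of the outputs as $\varepsilon\to0$ satisfies (6).

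Two results precede the proof. The first shows that the contact step costs little. The second shows that an unsuccessful poll is a certificate. In the proofs, "$K$ large" refers to finitely many conditions of the form $K\ge C$, which together define $K_0$.

**Lemma 10** (*Feasibility*)**.** *Suppose that step 3 is reached with $x\in\mathcal X$ and that $K$ is large. Then Lemma 8 applies to all corrector calls in steps 3 and 4, and $p$ and all candidates are feasible. The candidates other than $S(p)$ lie in $B(p,Ct)$. Moreover,*
$$\|p-x\|\le Cr,\qquad M(p)\le M(x)+C\beta .$$

**Proof.** For $K$ large, $I\subset I_0(x)$. The initial residual in step 3 is at most $r$, so $\|p-x\|\le4r/\sigma$. Constraints outside $I_0(x)$ remain above $\sigma-Cr$. Hence
$$\beta/2\le c_i(p)\le3\beta/2\quad(i\in I),\qquad c_i(p)\ge r/2\quad(i\notin I). \tag{10}$$
In particular, $p$ and $S(p)$ are feasible.

The calls in step 4 start within distance $t$ of $p$, with residual at most $Lt$. So Lemma 8 applies, and their outputs lie in $B(p,Ct)$. On this ball the constraints outside $I$ are at least $r/2-Ct>0$. The constraints in $I$ hold at $p_i$ and $p_n$ by (10) and the tolerance. They hold at $p+tn$ because (2) gives $c_i(p+tn)\ge\beta/2-Lt^2/2\ge0$.

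Finally, let $v=p-x$, and let $a_i$ and $b$ be the vectors used for $S(x)$. For $i\in I_0(x)$ we have $c_i(p)-c_i(x)\le3\beta/2$, so (2) gives $a_i\cdot v\le C\beta$. For the other indices, $c_i(x)-a_i\cdot v\ge\sigma-Cr\ge0$. Lemma 7 therefore applies to $-v$ with $\eta=C\beta$. Since step 2 failed,
$$M(x)-\beta<M(S(x))\le M(x)-b\cdot v+C\beta .$$
Hence $b\cdot v\le C\beta$, and (7) completes the proof. □

**Proposition 11** (*Certificate*)**.** *Suppose that $K$ is large and step 4 accepts no candidate. For $i\in I$, let $E_i$ be the convex hull of all subgradients of $c_i$ at points of $B(p,\gamma)$. Then for every matrix $A$ with columns $a_i\in E_i$, $i\in I$, there is $\lambda\ge0$ with*
$$\|\lambda\|_1\le C,\qquad\|\nabla f(p)-A\lambda\|\le C\tau .$$

**Proof.** Since $B(p,\gamma)\subset B(x,\sigma)$, inequality (3) applies to every such $A$. Put
$$q=\nabla f(p)-\tau\sum_{i\notin I}\bar a_i,\qquad\Delta_i(v)=c_i(p+v)-c_i(p).$$
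Let $p+v$ be a candidate other than $S(p)$. Then $\|v\|\le Ct$, so $\|v\|^2\le C\gamma$. The candidate was rejected. Expanding $f$ and applying (2) to the constraints outside $I$ gives
$$q\cdot v\ge\tau\sum_{i\in I}\Delta_i(v)-C\gamma. \tag{11}$$
Next apply (2) from a point of $B(p,\gamma)$ to $p+v$, and take convex combinations. This gives
$$a\cdot v\le\Delta_i(v)+C\gamma\qquad(a\in E_i,\ i\in I). \tag{12}$$

*Step 1: all subgradients are almost orthogonal to $\mathcal T$.* Let $n\in\mathcal E$. By (2), $\Delta_i(\pm tn)\ge-Lt^2/2$ for $i\in I$. Adding (11) for $v=tn$ and $v=-tn$ gives
$$\sum_{i\in I}\big(\Delta_i(tn)+\Delta_i(-tn)\big)\le C\gamma/\tau=Ct/K .$$
Hence $|\Delta_i(\pm tn)|\le Ct/K$ for each $i\in I$. Lemma 8 then yields
$$\|p_n-p-tn\|\le Ct/K, \tag{13}$$
and (12) yields $|a\cdot n|\le C/K$ for $a\in E_i$.

Let $\Pi$ be the orthogonal projection onto $\mathcal T$. For $K$ large, $\|\Pi a\|\le\sigma/2$ for all $a\in E_i$. By (3),
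$$\|(\mathrm{Id}-\Pi)A\lambda\|\ge\tfrac\sigma2\|\lambda\|_1 .$$
Since $\dim\mathcal T^\perp=|I|$, there is a unique decomposition
$$q=A\lambda(A)+e(A),\qquad e(A)\in\mathcal T .$$
It depends continuously on $A$, and $\|\lambda(A)\|_1\le C$.

*Step 2: the multipliers are positive for $\bar A=(\bar a_i)_{i\in I}$.* Fix $i\in I$. By (4), choose $v\in\mathcal T^\perp$ with $\|v\|\le t/\sigma$, $\bar a_i\cdot v=t$, and $\bar a_j\cdot v=0$ for the other $j\in I$. By (10), $c_j(p)+\bar a_j\cdot v\ge0$ for all $j=1,\dots,m$. Since $S(p)$ was rejected, Lemma 7 at $p$ gives
$$-\gamma<q\cdot v-\tau t+Ct^2=t\big(\lambda_i(\bar A)-\tau\big)+Ct^2 .$$
By (9), $\lambda_i(\bar A)\ge\tau-C\tau/K\ge\tau/2$.

*Step 3: nonnegative multipliers are bounded away from zero.* Suppose that $\lambda=\lambda(A)\ge0$, and write $e=e(A)$.

For $v=p_n-p$ we have $|\Delta_j(v)|\le\beta/2$ for all $j\in I$. Because $\lambda\ge0$, inequalities (11) and (12) give
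$$-C\gamma\le q\cdot v=\sum_{j\in I}\lambda_j\,a_j\cdot v+e\cdot v\le C\gamma+e\cdot v .$$
If $e\ne0$, choose $n\in\mathcal E$ with $e\cdot n\le-\|e\|/\sqrt d$. By (13), $e\cdot v\le-t\|e\|/(2\sqrt d)$ for $K$ large. Therefore
$$\|e\|\le C\gamma/t=C\tau/K. \tag{14}$$

For $v=p_i-p$, the number $\Delta_j(v)$ is within $\beta/2$ of $t$ if $j=i$, and within $\beta/2$ of $0$ for the other $j\in I$. Now (11), (12) and (14) give
$$\tau t-C\gamma\le q\cdot v\le\lambda_it+C\gamma+Ct\|e\|\le\lambda_it+C\gamma .$$
Thus $\lambda_i\ge\tau-C\tau/K\ge\tau/2$ for every $i\in I$.

*Step 4: continuation.* The sets $E_i$ are convex, so every matrix on the segment from $\bar A$ to $A$ is admissible. Along this segment, $\min_i\lambda_i$ is continuous. It starts at or above $\tau/2$ by Step 2, and it takes no value in $[0,\tau/2)$ by Step 3. Hence $\lambda(A)\ge0$. If $I$ is empty, this holds trivially.

So (14) holds for every $A$, and
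$$\|\nabla f(p)-A\lambda(A)\|=\Big\|e(A)+\tau\sum_{i\notin I}\bar a_i\Big\|\le C\tau .\qquad\square$$

**Proof of Theorem 9.** The point $x^{(1)}$ is feasible because $\mathcal F(z^{(0)})\subset\Gamma^e$. By the definition of $S$ and Lemma 10, all later points $x$ are feasible.

An accepted candidate has merit at most $M(x)+C\beta-K\beta\le M(x)-\beta$. Thus every iteration except the last lowers $M$ by at least $\beta$. On $\mathcal X$, the values of $M$ lie in an interval of length $2L+\tau mL\le3L$. This bounds the number of iterations. Each iteration calls the corrector at most $2d+1$ times, so Lemma 8 gives the rest of (b).

The $j$th landing call starts with residual at most $2^{1-j}\beta$, which is four times its tolerance. By induction, Lemma 8 applies. The call costs at most $C$ evaluations and moves the point by at most $2^{3-j}\beta/\sigma$. Hence $p^j$ converges to a point $x^*$, and
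$$\|p^j-x^*\|\le2^{3-j}\beta/\sigma\le2^{-j}.$$
For $K$ large, all $p^j$ and $x^*$ lie in $B(p,\gamma/2)$. By (10), the constraints outside $I$ are positive on this ball. Those in $I$ are positive at each $p^j$ and vanish at $x^*$. This proves (a) and (c).

Let $x'\in\mathcal X\cap B(x^*,\gamma/2)$. The segment from $x^*$ to $x'$ lies in $B(p,\gamma)$. By Lebourg's mean value theorem [18, Theorem 2.3.7], the increment of a Lipschitz function over a segment is the inner product of the displacement with a subgradient at some point of the segment. So for each $i\in I$ there is $a_i\in E_i$ with
$$a_i\cdot(x'-x^*)=c_i(x')-c_i(x^*)=c_i(x')\ge0 .$$
Proposition 11, applied to these columns, gives $\nabla f(p)\cdot(x'-x^*)\ge-C\tau\|x'-x^*\|$. On the segment, $\nabla f$ differs from $\nabla f(p)$ by at most $L\gamma$. Hence, for $K$ large,
$$f(x')-f(x^*)\ge-(C\tau+L\gamma)\|x'-x^*\|\ge-\varepsilon\|x'-x^*\| .$$
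Moreover, $M(x^*)\le M(p)+C\beta\le M(x^{(1)})+C\beta$, and $0\le f-M\le\tau mL$ on $\mathcal X$. So $f(x^*)\le f(x^{(1)})+C\tau\le f(x^{(1)})+\varepsilon$, which proves (d).

For (e), apply Proposition 11 to the given subgradients at $x^*$, and set $\lambda_i=0$ for $i\notin I$. The residual is at most $C\tau+L\gamma\le\varepsilon$. □

**Remark 12.** The slack relaxation enters only through the feasibility of $x^{(1)}$ and $S(x)$, and through Lemma 7. One may instead take the moving balls step [3]. That is, put $S(x)=x+v$, where $v$ minimizes $b\cdot v+\frac L2(1+\tau m)\|v\|^2$ subject to $\|v\|\le1$ and $c_i(x)+a_i\cdot v\ge\frac L2\|v\|^2$ for all $i$. This step is feasible by (2), and Lemma 7 follows from the same test vector $v'$.

Given a feasible $x^{(1)}$, Theorem 9 therefore holds for any problem (1) with smooth $f$, semi-convex $c_i$ and compact $\mathcal X$ that satisfies Assumption 5. This includes non convex or asymmetric costs and invertible non-diagonal $H$.

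## 5. Examples

Both examples have no inputs, so $f=J_1$.

### 5.1. One useful combination among exponentially many

Let $x=(x_0,\dots,x_n)$ and
$$f(x)=(n-1)x_0+\sum_{j=1}^nx_j+\tfrac12\|x\|^2 .$$
The constraints are $0\le x_0\le1$, together with $x_j+|x_0|\ge0$ and $x_j\le1$ for $j=1,\dots,n$. The active subgradients form a triangular system. Assumption 5 holds, with $P$ polynomial in $n$.

At the origin, $2n+1$ affine pieces are active in dimension $n+1$, so the pieces are not independent. A combination of faces replaces $|x_0|$ by $s_jx_0$ in the $j$th constraint, with $s_j=\pm1$. Its multipliers are $\lambda_j=1$ and $\lambda_0=n-1-\sum_js_j$. They are nonnegative unless every $s_j=1$.

The origin is therefore a KKT point, and it solves the convex subproblem for $2^n-1$ of the $2^n$ combinations. Full enumeration costs $2^n$ subproblems, and uniform sampling needs $2^n$ in expectation to leave the origin. Yet $f$ has derivative $-1$ along the feasible direction $(1,-1,\dots,-1)$. Up to its tolerance, the poll that raises the constraint $x_0\ge0$ and holds the other active constraints fixed moves in exactly this direction.

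### 5.2. The Mangasarian–Fromovitz condition is not enough

The Mangasarian–Fromovitz condition asks, at each feasible point, for a direction having positive inner product with all subgradients of all active constraints. It suffices for the KKT bounds in [6], but not for Theorem 9.

Let $x=(s,\xi)\in\mathbb R\times\mathbb R^n$ and $\theta\in\{\pm n^{-1/2}\}^n$. Minimize $f=\frac12(s+1)^2+\frac12\|\xi\|^2$ subject to
$$4-\|x\|^2\ge0,\qquad s\pm2\sqrt n\,\xi_i+\max\{\|\xi\|,\,3\theta\cdot\xi\}\ge0\quad(i=1,\dots,n). \tag{15}$$
Assumptions 2–4 hold with $L=O(\sqrt n)$. The last $2n$ constraint functions are convex and positively homogeneous. Hence the direction $(1,0)-x$ has inner product 1 with every subgradient of an active one. Its inner product with the gradient of the first constraint is at least 4 when that constraint is active. So the Mangasarian–Fromovitz condition holds with a constant margin.

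**Proposition 13** (*Lower Bound*)**.** *Let $\theta$ be uniformly random. For a suitable choice of returned subgradients, consider any deterministic or randomized method that accesses (15) through at most $Q$ evaluations. Its output lies within distance $1/5$ of a $\frac1{10}$-strong local optimum, of any radius, with probability at most $(Q+1)e^{-n/18}$.*

**Proof.** Put $\chi(x)=3\theta\cdot\xi-\|\xi\|$. Let $x$ be an ε-strong local optimum with $\varepsilon=1/10$. Feasibility gives
$$s\ge2\|\xi\|-\max\{\|\xi\|,3\theta\cdot\xi\}. \tag{16}$$
The direction $-x$ is feasible, so $s+\|x\|^2\le\varepsilon\|x\|$. In particular, $\|x\|<2$. If $\chi(x)<0$, then $x\ne0$, and (16) gives $s\ge\|\xi\|$. Then $s\ge\|x\|/\sqrt2$, a contradiction.

So $\chi(x)\ge0$, and the maximum in (15) is attained by $3\theta\cdot\xi$. The direction $(-1,\theta)$ is then feasible, since $-1-2+3\ge0$. This implies $\theta\cdot\xi-s\ge1-\sqrt2\varepsilon$. Using (16) and $\theta\cdot\xi\le\|\xi\|$,
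$$\chi(x)\ge4\theta\cdot\xi-2\|\xi\|\ge\theta\cdot\xi-s>4/5 .$$
The function $\chi$ is 4-Lipschitz, so a successful output has $\chi>0$.

Where $\chi\le0$, let the evaluations return $\xi/\|\xi\|$ as the subgradient of the maximum, or $0$ if $\xi=0$. These answers do not depend on $\theta$. Fix the method's random choices and run it on such answers. This defines at most $Q+1$ points, the queries and the output, which are independent of $\theta$. The actual run can succeed only if one of them has $\chi>0$. By Hoeffding's inequality, each does so with probability at most $e^{-n/18}$. A union bound finishes the proof. □

## 6. Conclusion

A clearance reward and a poll of linear size were added to SCFS. For compact problems with semi-convex, linearly independent constraints, the resulting algorithm converges to an ε-strong local optimum with polynomial effort, however many faces meet there. Under the Mangasarian–Fromovitz condition alone, no first order method has such a bound.

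The guarantee is for a prescribed $\varepsilon>0$. Cluster points of the outputs as $\varepsilon\to0$ were shown to be KKT points, but they are not claimed to be exactly B-stationary. The parameters require bounds on $L$ and $\sigma$. The polynomial $K_0$ was not optimized, and practical running times were not studied.
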